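# One Octave of Fisher Information Keeps Certainty at Infinite Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Caraffa's belief-cost geometry a relief $U$ reweights the Wasserstein metric. Certainty (entropy $-\infty$) lies at infinite distance when $U$ dominates the Fisher information $J$, and Caraffa conjectured that domination near the boundary is also necessary. We disprove this. The heat flow splits $J$ into a sum over dyadic time scales, and the largest term alone suffices. So does $n\|\Delta p\|_{\mathrm{TV}}$, a convex, local, scale-covariant relief that is finite on a dense set where $J=\infty$. For both reliefs we find the sharp cost floor: in dimension $n$, the largest entropy change available at cost $r$ is of order $r\sqrt{\log(2+n/r)}$, uniformly in $n$ and $r$. Two lower bounds show where the weakening stops. A convex, scale-covariant relief that is finite on Gaussians excludes certainty if and only if its *distance* from a Gaussian dominates the Fisher distance, up to constants. For monotone functions of $J$, and for rearrangement-invariant norms of the score, the conjecture is true.

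## 1. Introduction

A belief is a probability measure on $\mathbb R^n$. Caraffa (2026) prices a revision of belief by its Wasserstein length, weighted by the square root of a *relief* $U$. The first requirement on a relief is that no revision of finite cost should reach certainty, the set $\partial_\infty$ where the entropy $H$ equals $-\infty$.

Characterization I of that paper shows that $U\ge\varepsilon J$ is enough, and gives a cost floor proportional to the entropy change. It proves necessity for the power laws $U=cJ^\alpha$. Conjecture C1(a) asserts necessity in general: a relief that fails to dominate $J$ near $\partial_\infty$ should leave $\partial_\infty$ at finite distance.

The conjecture is plausible because $\sqrt J$ is the Wasserstein slope of $H$. Where $U\ll J$, entropy can be removed almost for free. The letter of the conjecture can be defeated by lowering $J$ on a countable closed set, but this changes no length. The substantive question is whether a relief with the convexity and symmetries of $J$ can be much smaller than $J$ and still exclude certainty. We show that it can, and we measure what is lost.

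**Plan.** Section 2 describes the results and Section 3 fixes the setting. Section 4 proves three characterizations, and Section 5 draws consequences. Sections 6–8 cover scope, earlier work and conclusions. The supporting lemmas are proved in Appendix A.

## 2. Proposed formulation

> **Problem 1.** How much of the Fisher information must a relief retain to keep certainty at infinite distance, and what cost floor survives?

Let $P_t=\exp(t\Delta)$ be the heat semigroup. Since $J(P_tp)$ decreases from $J(p)$ to $0$,
$$
J(p)=\sum_{i\in\mathbb Z}\big[J(P_{2^i}p)-J(P_{2^{i+1}}p)\big].
$$
Each term is the information dissipated during one *octave* $[t,2t]$. We replace the sum by a supremum, and we introduce two convex companions:
$$
\boxed{\;V(p)=\sup_{t>0}\big[J(P_tp)-J(P_{2t}p)\big],\qquad
\Theta(p)=\sup_{t>0}\frac{\mathrm{He}^2(p,P_tp)}{t},\qquad
\Lambda(p)=\|\Delta p\|_{\mathrm{TV}}\;}
$$
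Here $\mathrm{He}^2(p,q)=\int(\sqrt{dp}-\sqrt{dq})^2$ is the squared Hellinger distance. The triangular density $T(x)=(1-|x-1|)_+$ has $J=\infty$ and $\Lambda=4$, and $V(T)$ and $\Theta(T)$ are finite too.

The results are the following.

- **One octave suffices** (Theorem 4.6, Corollary 4.7). The reliefs $V,\Theta,\Lambda$ exclude certainty, although none dominates $J$ near any point. Their cost floor is determined up to absolute constants.
- **Fisher distance is necessary** (Theorem 4.8). For convex covariant reliefs, excluding certainty is equivalent to dominating the Fisher distance from a base point.
- **First-order reliefs obey the conjecture** (Theorem 4.9). Nothing can be saved by taking a monotone function of $J$, or a weaker norm of the score.

> **Scope.** The results hold on the whole Wasserstein space, in every dimension. They concern conformal reliefs, the subject of C1(a).

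## 3. Setting

### 3.1 Definitions

**Definition 3.1 (beliefs).** $\mathcal P_2$ is the set of probability measures on $\mathbb R^n$ with finite second moment $m_2$, equipped with the distance $W_2$. The entropy is $H(p)=-\int p\ln p$, with $H=-\infty$ if $p$ has no density. We write $\mathrm{Ent}=-H$ and $\partial_\infty=\{H=-\infty\}$. The Fisher information is $J(p)=4\int|\nabla\sqrt p|^2$ if $\sqrt p\in H^1$, and $+\infty$ otherwise. A belief is *regular* if it has a positive $C^1$ density and finite $J$.

The heat kernel is $\Gamma_t=\mathcal N(0,2tI)$, so that $P_tp=\Gamma_t*p$. We put $j_p(t)=J(P_tp)$. The image of $p$ under $x\mapsto ax$ is $a_\#p$. The precise meaning of $\Lambda$ is
$$
\Lambda(p)=\sup\Big\{\int\Delta\psi\,dp:\ \psi\in C_c^\infty,\ |\psi|\le1\Big\}.
$$

### 3.2 The cost class

**Definition 3.2 (relief and cost).** A *relief* is a map $U:\mathcal P_2\to[0,\infty]$ that is sequentially lower semicontinuous (l.s.c.) for narrow convergence. A *curve* is a $W_2$-absolutely continuous path on a compact interval, with metric speed $|\dot\gamma|$. With the convention $\infty\cdot0=0$, put
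$$
L_U(\gamma)=\int\sqrt{U(\gamma_s)}\,|\dot\gamma|\,ds,\qquad D_U(p,q)=\inf_{\gamma:\,p\to q}L_U(\gamma).
$$
The *boundary class* $\mathcal W$ consists of the reliefs with $D_U(p,q)=\infty$ whenever $p\notin\partial_\infty$ and $q\in\partial_\infty$.

Caraffa uses the length $L_{2(e+U)}$, with a baseline $e\ge0$. A curve has finite $W_2$-length, so this length is finite exactly when $L_U$ is. Hence $\mathcal W$ does not depend on $e$.

**Definition 3.3 (convex, covariant).** A relief is *convex* if it is convex under mixtures of measures. It is *covariant* if pushing forward by a similarity of ratio $a$ multiplies it by $a^{-2}$. The relief $J$ has both properties.

## 4. Characterizations

### 4.1 Borrowed tools

**B1 (entropy floor).** If $H(p)$ is finite, then $|H(q)-H(p)|\le D_J(p,q)$ for all $q\in\mathcal P_2$. The functional $\mathrm{Ent}$ is $W_2$-l.s.c., and $J$ is narrowly l.s.c. (Ambrosio, Gigli and Savaré, 2008, §§2.4, 9.3, 10.4).

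**B2 (heat flow).** For $p\in\mathcal P_2$ and $t>0$, we have $0<j_p(t)\le\min\{J(p),n/(2t)\}$ and
$$
\frac{d}{dt}H(P_tp)=j_p(t),\qquad j_p'(t)=-2\int|\nabla^2\ln P_tp|^2\,P_tp .
$$
Moreover $H(P_tp)\to H(p)$ as $t\downarrow0$, the curve $t\mapsto P_tp$ has speed $\sqrt{j_p(t)}$, and $P_t$ contracts $W_2$ (Stam, 1959; Villani, 2000; Ambrosio et al., 2008, Ch. 11).

**B3 (Hellinger distance).** $\mathrm{He}^2$ is jointly convex and jointly narrowly l.s.c. It is contracted by $P_t$, and $\mathrm{He}^2(p,q)\le\|p-q\|_{\mathrm{TV}}$ (see Luise and Savaré, 2019).

**B4 (mixtures and moments).** $W_2^2$ is jointly convex, and $\{m_2\le1\}$ is narrowly compact. Also
$$
H(p)\le\tfrac n2\big(1+\ln(2\pi m_2(p)/n)\big),\qquad H(wp+(1-w)q)\le wH(p)+(1-w)H(q)+\ln2 .
$$

**B5 (Jacobi time).** Suppose $\ell=L_U(\gamma)\in(0,\infty)$ and $U\ge u_0>0$ along $\gamma$. Changing time from $W_2$-arclength $\sigma$ to $s=\int U^{-1/2}d\sigma$ gives a curve on $[0,S]$ with
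$$
S\le\ell/u_0,\qquad \int_0^S|\dot\gamma|^2\,ds=\int_0^SU(\gamma_s)\,ds=\ell .
$$

### 4.2 What holds for every belief and every curve

The five lemmas below are proved in Appendix A.

**Lemma 4.1 (the three reliefs).** The map $(t,p)\mapsto j_p(t)$ is jointly continuous for $t>0$ and narrow convergence. The functionals $V,\Theta,\Lambda$ are covariant reliefs, and $\Theta,\Lambda$ are convex. They satisfy
$$
0<V\le J,\qquad \Theta\le\min\{J/2,\Lambda\},\qquad \Lambda(P_tp)\le\Lambda(p).
$$
For every integer $k\ge1$,
$$
j_p(t)\le kV(p)+\frac{n}{2^{k+1}t}. \tag{4.1}
$$
In particular, $V(p)<\infty$ implies $H(p)>-\infty$.

**Lemma 4.2 (one octave is controlled by the Hellinger distance).** $V\le30\,n\,\Theta$.

**Lemma 4.3 (smoothing a revision).** Let $\gamma$ be a curve on $[0,S]$, let $\theta>0$, and put $\tilde\gamma_s=P_{\theta s}\gamma_s$. Then $\tilde\gamma$ is a curve with speed at most $|\dot\gamma|+\theta\sqrt{J(\tilde\gamma_s)}$, and
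$$
\int_0^SJ(\tilde\gamma_s)\,ds\le2S\,J(\tilde\gamma_S)+6\int_0^SV(\gamma_s)\,ds+\frac4{\theta^2}\int_0^S|\dot\gamma|^2\,ds. \tag{4.2}
$$

Inequality (4.2) is the central estimate. Its left side involves the full Fisher information at arbitrarily small smoothing times. On its right side, each instant of the original curve is charged for one octave only.

The last two lemmas build cheap routes to certainty. Let $\mathcal L$ be the set of smooth positive densities in $\mathcal P_2$ with Lipschitz logarithm. Norms of $1$-periodic functions are taken on $(0,1)$.

**Lemma 4.4 (corrugation).** Let $q\in\mathcal L$, and let $v$ be smooth, nonconstant and $1$-periodic, with $|v'|\le\frac12$. For $K>0$ and $s\in[0,1]$ put
$$
\Phi_s(x)=x+\tfrac sK\,v(Kx_1)\,\mathbf e_1,\qquad q_s=(\Phi_s)_\#q .
$$
Then $q_s\in\mathcal L$ and
$$
|\nabla\ln q_s|(\Phi_s(x))\le2\operatorname{Lip}(\ln q)+4K|v''(Kx_1)|. \tag{4.3}
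$$
As $K\to\infty$, the speed of $s\mapsto q_s$ is at most $(\|v\|_2+o(1))/K$, uniformly in $s$. For all large $K$, $\mathrm{Ent}(q_1)\ge\mathrm{Ent}(q)+\frac14\|v'\|_2^2$.

**Lemma 4.5 (concatenation).** Let $U$ be a relief and $h>0$. Suppose that for every $q\in\mathcal L$ and $\eta>0$, some curve with $L_U\le\eta$ and $W_2$-length at most $\eta$ joins $q$ to a belief $q'\in\mathcal L$ with $\mathrm{Ent}(q')\ge\mathrm{Ent}(q)+h$. Then $U\notin\mathcal W$.

### 4.3 Characterization I: the sharp cost floor below Fisher

Define
$$
\omega_n(r)=r\sqrt{\log_2(2+n/r)},\qquad\omega_n(0)=0,\qquad\omega_n(\infty)=\infty .
$$
This function is continuous and increasing, and $\omega_n(\lambda r)\le\lambda\,\omega_n(r)$ for $\lambda\ge1$.

**Theorem 4.6 (one octave suffices).**

*(i) For all $p,q\in\mathcal P_2$,*
$$
\boxed{\,D_V(p,q)\le D_J(p,q)\le100\,\omega_n\big(D_V(p,q)\big).\,}
$$

*(ii) There is an absolute constant $c>0$ such that, for each $U\in\{V,\,n\Theta,\,n\Lambda\}$, every $n\ge1$ and every $r>0$,*
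$$
c\,\omega_n(r)\le\sup|H(p)-H(q)|\le\sup D_J(p,q)\le550\,\omega_n(r).
$$
*Both suprema run over pairs of finite entropy with $D_U(p,q)\le r$.*

*Proof of (i).* The first inequality follows from $V\le J$. For the second, take a nonconstant curve $\gamma$ from $p$ to $q$ with $\ell=L_V(\gamma)<\infty$. Being positive and l.s.c., $V$ has a positive lower bound on the compact trace of $\gamma$. So $\ell>0$, and we may use Jacobi time on $[0,S]$ (B5).

Choose $s_0\in[S/3,2S/3]$ with $V(\gamma_{s_0})\le3\ell/S$, and set
$$
k=\lceil\log_2(2+n/\ell)\rceil\ge2,\qquad\tau=S/\sqrt k,\qquad m=P_\tau\gamma_{s_0}.
$$
Since $n2^{-k}\le\ell$, (4.1) gives
$$
J(m)\le\big(3k+\tfrac12\sqrt k\big)\frac\ell S\le\frac{7k\ell}{2S}.
$$

Apply Lemma 4.3 on $[0,s_0]$ with $\theta=\tau/s_0\in[\frac{3}{2\sqrt k},\frac3{\sqrt k}]$. The curve $\tilde\gamma$ joins $p$ to $m$, and
$$
Y:=\int_0^{s_0}J(\tilde\gamma_s)\,ds\le\tfrac{14}3k\ell+6\ell+\tfrac{16}9k\ell\le10k\ell .
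$$
By the speed bound and Cauchy–Schwarz,
$$
D_J(p,m)\le\sqrt{\ell Y}+\theta Y\le(\sqrt{10}+30)\sqrt k\,\ell\le34\sqrt k\,\ell .
$$
The same argument, run backwards on $[s_0,S]$, gives the same bound for $D_J(q,m)$. Since $k\le2\log_2(2+n/\ell)$, we obtain $D_J(p,q)\le68\sqrt2\,\omega_n(\ell)\le100\,\omega_n(\ell)$. Take the infimum over $\gamma$.

*Proof of (ii).* Lemmas 4.1 and 4.2 give
$$
D_V\le\sqrt{30}\,D_{n\Theta}\le\sqrt{30}\,D_{n\Lambda}. \tag{4.4}
$$
The upper bounds follow from (4.4), part (i) and B1. By (4.4), it is enough to prove the lower bound for $U=n\Lambda$.

*Large cost: $r\ge n/64$.* Let $b=\int_0^\infty\exp(-s)\,\Gamma_s\,ds$. Integration by parts in $s$ gives $\Delta b=b-\delta_0$. Thus $\Lambda(b)=2$, $m_2(b)=2n$, and $H(b)$ is finite.

The curve $a\mapsto a_\#b$ has speed at most $\sqrt{2n}$, and $n\Lambda(a_\#b)=2n/a^2$. Dilating by $a>1$ therefore costs at most $2n\ln a$ and raises the entropy by $n\ln a$. So cost $r$ buys an entropy change $r/2$, which is at least $c\,\omega_n(r)$ in this range.

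*Small cost: $r<n/64$.* Take $p=T$ if $n=1$, $p=T\otimes T$ if $n=2$, and $p=b$ if $n\ge3$. In each case $\Lambda(p)\le8$, so $H(p)$ is finite. We claim that
$$
\tfrac1{32}\,n\ln(1/t)\le j_p(t)\le Cn\ln(1/t)\qquad(0<t\le\tfrac1{64}), \tag{4.5}
$$
with $C$ absolute. The upper bound is (4.1) with $k=\lceil\log_2(1/t)\rceil$ and $V(p)\le240n$.

For the lower bound when $n\ge3$, Hardy's inequality gives $J(\rho)\ge(n-2)^2\int|x|^{-2}\rho$. Also $\int|x|^{-2}\Gamma_s=1/(2s(n-2))$. Hence
$$
j_p(t)\ge\frac{n-2}2\int_0^1\frac{\exp(-s)}{s+t}\,ds\ge\frac n{18}\ln(1/t).
$$

For $n=1$, put $\sigma=\sqrt{2t}$ and let $Z$ be standard normal. For $x\in[\sigma,\frac12]$,
$$
P_tT(x)\le x+\sigma\le2x,\qquad(P_tT)'(x)\ge\mathbb P(|Z|<1)-\mathbb P(Z>1)>\tfrac12 .
$$
Therefore
$$
j_T(t)\ge\int_\sigma^{1/2}\frac{dx}{8x}=\frac1{16}\ln\frac1{8t}\ge\frac1{32}\ln\frac1t .
$$
The case $n=2$ follows because $J$ is additive on products. This proves (4.5).

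Now follow the heat flow from $p$ to $P_\tau p$, with $\tau\le\frac1{64}$. Along it $\Lambda\le8$. By B2 and (4.5), there is an absolute $C_1\ge1$ with
$$
D_{n\Lambda}(p,P_\tau p)\le\sqrt{8n}\int_0^\tau\sqrt{j_p}\,dt\le C_1n\tau\sqrt{\ln(1/\tau)},
$$
$$
H(P_\tau p)-H(p)\ge\tau j_p(\tau)\ge\tfrac1{32}\,n\tau\ln(1/\tau).
$$
By continuity we can choose $\tau\le\frac1{64}$ with $C_1n\tau\sqrt{\ln(1/\tau)}=r$. Then $\tau\le r/n$, and the entropy change is at least $r\sqrt{\ln(n/r)}/(32C_1)\ge c\,\omega_n(r)$. ∎

**Corollary 4.7 (Conjecture C1(a) is false).** *In every dimension, each $U\in\{V,\Theta,\Lambda\}$ belongs to $\mathcal W$. Yet every $p\in\mathcal P_2$, and in particular every point of $\partial_\infty$, is a $W_2$-limit of regular beliefs $p_i$ with $J(p_i)\to\infty$ and $U(p_i)/J(p_i)\to0$.*

*Proof.* If $D_U(p,q)<\infty$, then $D_J(p,q)<\infty$ by (4.4) and Theorem 4.6(i). So $U\in\mathcal W$ by B1.

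Finite mixtures $q$ of small, disjointly supported copies of $T^{\otimes n}$ are $W_2$-dense, and they satisfy $\Lambda(q)<\infty=J(q)$. The beliefs $P_tq$ are regular and tend to $q$ as $t\downarrow0$. Along them $U\le30n\Lambda(q)$, while $J\to\infty$ by lower semicontinuity. A diagonal choice concludes. ∎

The ratio $U/J$ also tends to $0$ along a whole curve ending at a Dirac mass. By covariance, $\sigma\mapsto\sigma_\#P_\sigma T^{\otimes n}$ with $\sigma\downarrow0$ is such a curve.

### 4.4 Characterization II: convex reliefs must pay the Fisher distance

Corollary 4.7 rules out a pointwise lower bound by $J$, even for convex covariant reliefs. The lower bound does hold for distances. Write $o=\mathcal N(0,I)$.

**Theorem 4.8 (domination of distances).** *Let $U$ be a convex covariant relief with $U(o)<\infty$. The following are equivalent.*

*(i) $U\in\mathcal W$.*

*(ii) For some $C$, $\mathrm{Ent}(p)\le C\,(1+D_U(o,p))$ for all $p\in\mathcal P_2$.*

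*(iii) For some $C$, $D_J(o,p)\le C\,(1+D_U(o,p))$ for all $p\in\mathcal P_2$.*

*When they hold, $U$ dominates $J$ on average along the heat flow: there is $\varepsilon>0$ such that*
$$
\liminf_{t\downarrow0}\frac{\int_t^1U(P_sp)\,ds}{\int_t^1J(P_sp)\,ds}\ge\varepsilon\qquad\text{for every }p\in\partial_\infty. \tag{4.6}
$$

*Proof.* Constants may depend on $U$ and $n$. Approximating $\mu\in\mathcal P_2$ by finitely supported measures, and using convexity, translation invariance and lower semicontinuity, gives
$$
U(p*\mu)\le U(p). \tag{4.7}
$$
It follows that
$$
U(p)<\infty\ \Longrightarrow\ D_U(o,p)<\infty. \tag{4.8}
$$
Indeed, $U$ is bounded along the Lipschitz curves $a\mapsto p*a_\#o$ and $a\mapsto o*a_\#p$, $a\in[0,1]$, and they meet at $p*o$.

*(ii) ⇒ (i).* A curve of finite cost from a point outside $\partial_\infty$ to $q\in\partial_\infty$ contains a point where $U<\infty$. By (4.8), $D_U(o,q)<\infty$, which contradicts (ii).

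*(i) ⇒ (ii), Step 1: second moments.* The relief $U$ attains a minimum $\kappa<\infty$ on $\{m_2\le1\}$, say at $p_0$. If $\kappa=0$, then $U(q*a_\#p_0)=0$ for all $q$ and $a>0$, by covariance and (4.7). Letting $a\to0$ gives $U\equiv0$, contrary to (i). So $\kappa>0$, and covariance gives $U\ge\kappa/m_2$.

Along a curve, $R=\sqrt{m_2}=W_2(\cdot,\delta_0)$ satisfies $|R'|\le|\dot\gamma|$. Hence $|(\ln(1+R))'|\le\kappa^{-1/2}\sqrt U\,|\dot\gamma|$. On any curve of cost $\ell$ issued from $o$, we thus have
$$
\ln(1+m_2(\gamma_s))\le C(1+\ell),\qquad U(\gamma_s)\ge\exp(-C(1+\ell)). \tag{4.9}
$$

*Step 2: a uniform bound in unit time.* Let $\mathcal A(\gamma)=\int(|\dot\gamma|^2+U(\gamma_s))\,ds$, so that $\mathcal A\ge2L_U$. We claim that
$$
\mathrm{Ent}(\gamma_1)\le C(1+\mathcal A(\gamma))\quad\text{for every curve on }[0,1]\text{ with }\gamma_0=o. \tag{4.10}
$$
Otherwise there are such curves $\gamma^k$, $k\ge1$, with finite actions $\mathcal A_k$ and $\mathrm{Ent}(\gamma^k_1)\ge4^k(1+\mathcal A_k)$. Put
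$$
w_k=\frac{2^{-k}}{1+\mathcal A_k},\qquad\gamma_s=\sum_kw_k\gamma^k_s+\Big(1-\sum_kw_k\Big)o .
$$
Convexity of $W_2^2$ gives $W_2^2(\gamma_s,\gamma_{s'})\le(s'-s)\int_s^{s'}\sum_kw_k|\dot\gamma^k|^2$ for $s<s'$. So $\gamma$ is a curve in $\mathcal P_2$, with $|\dot\gamma|^2\le\sum_kw_k|\dot\gamma^k|^2$. Convexity and lower semicontinuity of $U$ then give $\mathcal A(\gamma)\le U(o)+1$.

For each $k$, write $\gamma_1=w_k\gamma_1^k+(1-w_k)\mu_k$. Then $m_2(\mu_k)\le2m_2(\gamma_1)$, and B4 yields $\mathrm{Ent}(\gamma_1)\ge2^k-C'$ with $C'$ independent of $k$. Thus $\gamma$ reaches $\partial_\infty$ at finite cost, contrary to (i).

*Step 3: rescaling.* Let $\gamma$ join $o$ to $p$ with cost $\ell\in(0,\infty)$. By (4.9) and B5, in Jacobi time it has action $2\ell$ and duration $S\le\ell\exp(C(1+\ell))$. Put $a=(2+2S)^{-1/2}$. By covariance, the curve $s\mapsto a_\#\gamma_{s/a^2}$ has the same action, and its duration is $a^2S\le\frac12$.

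Precede it by the curve
$$
s\mapsto\mathcal N(0,(1-\beta s)I),\qquad0\le s\le1-a^2S,\qquad\beta=\frac{1-a^2}{1-a^2S}\in[\tfrac12,2].
$$
This joins $o$ to $a_\#o$, with action $(n\beta^2/4+U(o))\,\beta^{-1}\ln a^{-2}\le C(1+\ell)$. The concatenation has duration $1$. So (4.10) gives $\mathrm{Ent}(p)\le\mathrm{Ent}(a_\#p)\le C(1+\ell)$, which is (ii).

*(ii) ⇔ (iii).* B1 shows that (iii) implies (ii). Conversely, assume (ii). Then (i) and (4.9) hold. Put $t=1+m_2(p)$. Join $o$ to $P_to$ and $p$ to $P_tp$ by the heat flow, and join $P_to$ to $P_tp$ by the image under $P_t$ of a $W_2$-geodesic. By B2 and B4,
$$
\begin{aligned}
D_J(o,p)&\le H(P_to)-H(o)+\sqrt{\tfrac n{2t}}\,W_2(o,p)+H(P_tp)-H(p)\\
&\le\mathrm{Ent}(p)+C(1+\ln t).
\end{aligned}
$$
Now (ii) and (4.9) give (iii).

*Proof of (4.6).* Let $X(t)$ be the denominator and $Y(t)$ the numerator. By B2, $X(t)=\mathrm{Ent}(P_tp)-\mathrm{Ent}(P_1p)\to\infty$. By (4.7) and (4.8), $D_U(o,P_1p)<\infty$. By Cauchy–Schwarz, $D_U(P_1p,P_tp)\le\sqrt{XY}$. So (ii) gives $X\le C_p+C\sqrt{XY}$, with $C$ independent of $p$. Hence (4.6) holds with $\varepsilon=C^{-2}$. ∎

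### 4.5 Characterization III: first-order reliefs need all of Fisher

A *rearrangement-invariant norm* $\|\cdot\|_E$ is a $[0,\infty]$-valued norm on measurable functions on $(0,1)$ that is monotone in $|\psi|$, is finite on constants, and depends only on the law of $|\psi|$. It applies to any random variable through its law. The associated *score relief* is
$$
U_E(p)=\big\|\,|\nabla\ln p|(X)\,\big\|_E^2,\qquad X\sim p,
$$
with $U_E=\infty$ outside $W^{1,1}_{\rm loc}$. The choice $E=L^2$ gives $J$.

**Theorem 4.9 (necessity at first order).**

*(i) For any relief $U\in\mathcal W$, the function $F(\lambda)=\sup\{U(p):J(p)\le\lambda\}$ satisfies $\liminf_{\lambda\to\infty}F(\lambda)/\lambda>0$.*

*(ii) A relief $f(J)$, with $f$ nondecreasing on $[0,\infty]$, belongs to $\mathcal W$ if and only if $\liminf_{\lambda\to\infty}f(\lambda)/\lambda>0$.*

*(iii) A relief of the form $U_E$ belongs to $\mathcal W$ if and only if $U_E\ge\varepsilon J$ for some $\varepsilon>0$.*

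*Proof.* (i) Suppose $F(\lambda_i)/\lambda_i\to0$ with $\lambda_i\to\infty$. Given $q\in\mathcal L$, apply Lemma 4.4 with $v(x)=\sin(2\pi x)/(4\pi)$ and $K=\sqrt{\lambda_i}/13$. For large $i$, (4.3) gives
$$
J(q_s)\le(2\operatorname{Lip}(\ln q)+4\pi K)^2\le\lambda_i .
$$
The curve has $W_2$-length at most $1/K\to0$ and cost at most $\sqrt{F(\lambda_i)}/K\to0$. It raises $\mathrm{Ent}$ by at least the fixed amount $\frac14\|v'\|_2^2$. Lemma 4.5 gives $U\notin\mathcal W$.

(ii) Necessity follows from (i), since $F\le f$. Conversely, if $f(\lambda)\ge\varepsilon\lambda$ for $\lambda\ge\lambda_0$, then $\sqrt{\varepsilon J}\le\sqrt{f(J)}+\sqrt{\varepsilon\lambda_0}$. A curve of finite cost therefore has finite $L_J$, and B1 applies.

(iii) Sufficiency is B1. For necessity, suppose that $U_E\ge\varepsilon J$ fails for every $\varepsilon>0$, and fix $\eta>0$. Some $\psi\ge0$ then has $\|\psi\|_E<\eta\|\psi\|_2$. Approximate its decreasing rearrangement from below, and multiply by a constant. We may thus assume that $\psi$ takes a constant value $\psi_i\le\frac12$ on each cell $((i-1)/N,i/N)$.

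Fix a nonzero $\chi\in C_c^\infty(0,1)$ with $|\chi''|\le1$, independent of $\eta$. On the $i$-th cell put
$$
v(x)=N^{-2}\psi_i\,\chi(Nx-i+1),
$$
and extend $v$ and $\psi$ periodically. Then $|v'|\le\frac12$, $|v''|\le\psi$, and
$$
\|v\|_2\|\psi\|_2=C_\chi\|v'\|_2^2,\qquad C_\chi=\|\chi\|_2/\|\chi'\|_2^2 .
$$

Let $X\sim q\in\mathcal L$. For large $K$, the variable $KX_1\bmod1$ falls in each cell with probability at most $2/N$, by (A.3) below. Splitting each of these events in half gives $\|\psi(KX_1)\|_E\le2\|\psi\|_E$. By (4.3),
$$
\sqrt{U_E(q_s)}\le2\operatorname{Lip}(\ln q)\,\|1\|_E+8K\eta\|\psi\|_2 .
$$
For large $K$, the curve of Lemma 4.4 therefore costs at most $9\eta C_\chi\|v'\|_2^2$ and raises $\mathrm{Ent}$ by at least $\frac14\|v'\|_2^2$.

Repeat this step $\lceil\|v'\|_2^{-2}\rceil$ times, choosing a new large $K$ each time. The total gain is at least $\frac14$, the cost is at most $18C_\chi\eta$, and the $W_2$-length is as small as we wish. Since $\eta$ is arbitrary, Lemma 4.5 gives $U_E\notin\mathcal W$. ∎

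**Remark 4.10.** The relief $J/\ln(3+J)$ puts the Diracs at infinite distance within every location-scale leaf, because $\int_0^{1/2}d\sigma/(\sigma\sqrt{\ln(1/\sigma)})=\infty$. By (ii) it is not in $\mathcal W$. So the leaf test that decides the power laws is unreliable beyond them. By (iii), the weak-$L^2$ norm of the score also fails. A supremum over scales can replace the Fisher sum, but a supremum over sizes of the score cannot.

## 5. Consequences: entropy control with infinite Fisher information

**Corollary 5.1 (same topology and large-scale geometry).** *The distances $D_V$ and $D_J$ have the same Cauchy sequences and the same convergent sequences, and*
$$
D_V\le D_J\le126\max\{D_V,n\}.
$$

*Proof.* Use Theorem 4.6(i) and $100\sqrt{\log_23}<126$. ∎

**Corollary 5.2 (continuity equation).** *Let $(\rho_t)_{t\in[0,1]}\subset\mathcal P_2$ be a narrowly continuous solution of $\partial_t\rho+\operatorname{div}(\rho\,\xi)=0$. Suppose that*
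$$
A=\int_0^1\!\!\int|\xi_t|^2\,d\rho_t\,dt<\infty,\qquad M=\int_0^1\|\Delta\rho_t\|_{\mathrm{TV}}\,dt<\infty .
$$
*Then $t\mapsto H(\rho_t)$ is finite and continuous on $[0,1]$, and*
$$
|H(\rho_1)-H(\rho_0)|\le550\,\omega_n\big(\sqrt{nAM}\big).
$$

*Proof.* The path is a curve with speed at most $\|\xi_t\|_{L^2(\rho_t)}$ (Ambrosio et al., 2008, Theorem 8.3.1). So $L_{n\Lambda}\le\sqrt{nAM}$. The entropy is finite at almost every time, by Lemmas 4.1 and 4.2, and hence at every time, by Corollary 4.7. Apply Theorem 4.6(ii) on $[0,1]$ and on its subintervals. ∎

These hypotheses allow $J(\rho_t)=\infty$ at every time, as for a moving triangular density.

## 6. Discussion: scope and limits

**What remains open.** We do not know whether the averaged condition (4.6) is also sufficient for a convex covariant relief to exclude certainty. The non-conformal question C1(b), and Conjectures C2 and C3 of Caraffa (2026), are not treated here.

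**What is not claimed.**

- Theorem 4.6 is sharp in its joint dependence on $n$ and $r$. Its numerical constants are not optimized.
- Theorem 4.8 compares distances from a base point. It does not assert that a pointwise smallest relief exists.
- Caraffa's eikonal characterization of $U=cJ$ is unaffected. Under our three reliefs the entropy is not Lipschitz, by Theorem 4.6(ii).

## 7. Related work

**Entropy along transport.** The closest work is Caraffa (2026), which supplies the cost class, the sufficiency of Fisher domination, necessity for power laws, and the conjecture. Its floor rests on the upper-gradient property of $\sqrt J$ (Ambrosio et al., 2008), a relative of the HWI inequality (Otto and Villani, 2000). Casteras, Flaim and Monsaingeon (2025) prove an entropy chain rule in non-convex domains, with integrable Fisher information. Polyanskiy and Wu (2016) obtain Wasserstein continuity of the entropy from pointwise bounds on the score. These results all control the score at least in $L^2$. We know of no earlier floor with the weights $V$, $\Theta$ or $\Lambda$.

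**Interpolation.** Theorem 4.6 was suggested by a linear fact. Near a flat density, transport, entropy and Fisher information behave like the $\dot H^{-1}$, $L^2$ and $\dot H^1$ norms. In the trace method of Lions and Peetre (1964), replacing $\dot H^1$ by the larger Besov space $\dot B^1_{2,\infty}$ leaves the intermediate space $L^2$ unchanged. Lemma 4.3 is a nonlinear, dimension-free counterpart. The square root of a logarithm arises from counting scales, as in Brezis and Gallouet (1980).

**Second derivatives.** Bobkov, Chistyakov and Götze (2014) show that a convolution of three densities of bounded variation has finite Fisher information. The triangle is the classical example showing that two do not suffice. On the line, Bobkov (2024) proves $\int(p'')^2/p\ge J^2/3$. Thus the $L^2(p)$ norm of $p''/p$ dominates $J$, whereas its $L^1(p)$ norm, which is $\Lambda$, does not.

**Borrowed techniques.** Estimates of the form (A.1) are due to Jüngel and Matthes (2008) and Gianazza, Savaré and Toscani (2009); we reprove the version we need. Smoothing a curve by a time-dependent heat flow is used by Baradat and Monsaingeon (2020) and Monsaingeon, Tamanini and Vorotnikov (2023). They bound the resulting Fisher integral using the endpoint entropies, which (4.2) does without. Step 2 of Theorem 4.8 is a condensation of singularities, as in the Banach–Steinhaus theorem. Lemmas 4.4 and 4.5 use the familiar device of superposing ever faster oscillations.

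## 8. Conclusion

Certainty can be excluded without dominating the Fisher information. One octave of it is enough, and so is the total variation of the Laplacian, with $\omega_n$ as the optimal modulus. Fisher information remains necessary in two precise senses: for distances, among convex covariant reliefs, and pointwise near the boundary, among monotone functions of $J$ and norms of the score.

## Appendix A. Proofs of the structural results

**Proof of Lemma 4.1.** Let $t_i\to t>0$ and $p_i\to p$ narrowly. Then $P_{t_i}p_i$ and its gradient converge pointwise. By Cauchy–Schwarz,
$$
\frac{|\nabla P_{t_i}p_i|^2}{P_{t_i}p_i}\le\frac{|\nabla\Gamma_{t_i}|^2}{\Gamma_{t_i}}*p_i .
$$
The right sides converge pointwise, and their integrals $n/(2t_i)$ converge to the integral of the limit. Generalized dominated convergence gives $j_{p_i}(t_i)\to j_p(t)$.

Each of $V,\Theta,\Lambda$ is therefore a supremum of l.s.c. functionals. For $\Theta$ and $\Lambda$ these functionals are convex. Covariance follows from $P_t(a_\#p)=a_\#P_{t/a^2}p$, the scaling of $J$ and $\Delta$, and invariance under isometries.

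Telescoping over $k$ octaves and using B2 gives (4.1). If $V(p)=0$, letting $k\to\infty$ would give $j_p=0$. So $V>0$, and $V\le J$ by B2. If $V(p)<\infty$, then (4.1) gives $j_p(t)=O(\ln(1/t))$ as $t\downarrow0$. Hence $H(p)=H(P_1p)-\int_0^1j_p$ is finite.

If $J(p)<\infty$, then $\mathrm{He}^2(p,p(\cdot-z))\le\|z\cdot\nabla\sqrt p\|_2^2$. Averaging over $z\sim\Gamma_t$ and using convexity gives $\mathrm{He}^2(p,P_tp)\le tJ(p)/2$.

If $\Lambda(p)<\infty$, then $\Delta P_tp=P_t\Delta p$ and $P_tp-p=\int_0^tP_s\Delta p\,ds$. These give $\Lambda(P_tp)\le\Lambda(p)$ and, with B3, $\mathrm{He}^2(p,P_tp)\le t\Lambda(p)$. ∎

**Proof of Lemma 4.2.** Assume $\Theta=\Theta(p)<\infty$. Fix $t>0$, and write $\rho=P_tp$, $u=\ln\rho$ and $f=\sqrt\rho$. Each ratio $\partial^\alpha\rho/\rho$ is a conditional expectation of a polynomial in a Gaussian vector. So all derivatives of $u$ of positive order have finite moments of every order under $\rho$. This gives $f\in H^2$ and justifies the integrations by parts below.

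Put
$$
A=\int\rho\,|\nabla^2u|^2=-\tfrac12j_p'(t),\qquad M=\int\rho\,|\nabla u|^4,\qquad N=\int\rho\,\nabla^2u(\nabla u,\nabla u).
$$
Integrating $\operatorname{div}(\rho|\nabla u|^2\nabla u)$ gives $\int\rho\,\Delta u\,|\nabla u|^2=-M-2N$. Since $4\Delta f=(2\Delta u+|\nabla u|^2)f$ and $|N|\le\sqrt{AM}$,
$$
\|4\Delta f\|_2^2=4\int\rho\,(\Delta u)^2-8N-3M\le\big(4n+\tfrac{16}3\big)A\le-5n\,j_p'(t). \tag{A.1}
$$

Fix $r>0$, and let $g=\sqrt{P_rp}$. For $t<r$ put $z(t)=j_p(t)-j_p(r)\ge0$. Then
$$
z(t)=4\|\nabla f\|_2^2-4\|\nabla g\|_2^2\le8\langle\nabla f,\nabla(f-g)\rangle\le2\,\|4\Delta f\|_2\,\|f-g\|_2 .
$$
By B3, $\|f-g\|_2^2\le\mathrm{He}^2(p,P_{r-t}p)\le(r-t)\Theta$. With (A.1), this gives
$$
z(t)^2\le-20\,n\Theta\,(r-t)\,z'(t).
$$

Suppose $z(r/2)>0$. Then $\Theta>0$, and $z>0$ on $(0,r/2]$. On that interval $(1/z)'\ge1/(20n\Theta(r-t))$. Integrating gives $1/z(r/2)\ge\ln2/(20n\Theta)$. So in all cases $j_p(r/2)-j_p(r)\le30n\Theta$. ∎

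**Proof of Lemma 4.3.** For $s<s'$, B2 gives
$$
W_2(\tilde\gamma_s,\tilde\gamma_{s'})\le W_2(\gamma_s,\gamma_{s'})+\int_{\theta s}^{\theta s'}\sqrt{j_{\gamma_s}(t)}\,dt .
$$
The integrand is at most $\sqrt{n/(2t)}$, which is integrable at $0$. So $\tilde\gamma$ is a curve, with the stated speed bound.

We may assume that $a=\int_0^S|\dot\gamma|^2$ and $b=\int_0^SV(\gamma_s)\,ds$ are finite. Consider the mean Fisher information over one octave,
$$
G(t,p)=\frac1t\int_t^{2t}j_p=\frac{H(P_{2t}p)-H(P_tp)}t .
$$
Since $j_p$ is nonincreasing,
$$
j_p(2t)\le G(t,p)\le j_p(t)\le j_p(2t)+V(p).
$$
In the variable $t$, this gives
$$
t\,\partial_tG=2j_p(2t)-j_p(t)-G\ge-2V(p).
$$
In the variable $p$, apply B1 to the curves $P_t\gamma$ and $P_{2t}\gamma$, whose speeds are at most $|\dot\gamma|$:
$$
|G(t,\gamma_{s'})-G(t,\gamma_s)|\le\frac2t\int_s^{s'}\sqrt{j_{\gamma_\sigma}(t)}\,|\dot\gamma|\,d\sigma .
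$$

Let $y(s)=G(\theta s,\gamma_s)$. The formula for $\partial_tG$, the last estimate, and $j\le n/(2t)$ show that $y$ is locally absolutely continuous on $(0,S]$. Split $y(s')-y(s)$ at the intermediate value $G(\theta s',\gamma_s)$ and let $s'\downarrow s$. The joint continuity of $j$ gives, for almost every $s$,
$$
-s\,y'(s)\le2V(\gamma_s)+\frac2\theta\sqrt{J(\tilde\gamma_s)}\,|\dot\gamma|. \tag{A.2}
$$

For $\epsilon\in(0,S)$ put $Y=\int_\epsilon^SJ(\tilde\gamma_s)\,ds$, which is finite. We have $y\ge0$ and $y\le J(\tilde\gamma_s)\le y+V(\gamma_s)$. Integrating by parts and using (A.2),
$$
Y\le b+\int_\epsilon^Sy\,ds\le b+Sy(S)-\int_\epsilon^Ss\,y'\,ds\le SJ(\tilde\gamma_S)+3b+\frac2\theta\sqrt{aY}.
$$
The last term is at most $Y/2+2a/\theta^2$. Absorb $Y/2$ on the left and let $\epsilon\downarrow0$ to obtain (4.2). ∎

**Proof of Lemma 4.4.** The map $\Phi_s$ is a diffeomorphism with bounded displacement, and $\|(D\Phi_s)^{-1}\|\le2$. The change of variables formula reads
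$$
\ln q_s(\Phi_s(x))=\ln q(x)-\ln\big(1+sv'(Kx_1)\big).
$$
Differentiating gives (4.3), and hence $q_s\in\mathcal L$.

By Fejér's lemma, every bounded measurable $1$-periodic $\varphi$ satisfies
$$
\int\varphi(Kx_1)\,q(x)\,dx\longrightarrow\int_0^1\varphi\qquad(K\to\infty). \tag{A.3}
$$
The speed is at most $K^{-1}\big(\int v(Kx_1)^2q\big)^{1/2}$, so (A.3) gives the speed bound. It also gives
$$
\mathrm{Ent}(q_1)-\mathrm{Ent}(q)=-\int q\ln\big(1+v'(Kx_1)\big)\longrightarrow-\int_0^1\ln(1+v')\ge\tfrac13\|v'\|_2^2 .
$$
The last step uses $\int_0^1v'=0$ and $z-\ln(1+z)\ge z^2/3$ for $|z|\le\frac12$. ∎

**Proof of Lemma 4.5.** Start from the regular belief $q_0\propto\exp(-\sqrt{1+|x|^2})$, which lies in $\mathcal L$, and put $r_{-1}=1$. Given $q_k$, use the lower semicontinuity of $\mathrm{Ent}$ to choose $r_k\in(0,r_{k-1}/2]$ such that $\mathrm{Ent}\ge\mathrm{Ent}(q_k)-1$ on the closed $W_2$-ball of radius $r_k$ about $q_k$. Obtain $q_{k+1}$ from the hypothesis with $\eta=r_k/2$.

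The concatenation has finite $W_2$-length and finite cost. Parametrized by arclength, it extends to a curve ending at some $q_\infty\in\mathcal P_2$, and $W_2(q_k,q_\infty)\le r_k$ for every $k$. Hence $\mathrm{Ent}(q_\infty)\ge\mathrm{Ent}(q_0)+kh-1$ for every $k$, so $q_\infty\in\partial_\infty$. ∎
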